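\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\MAPLA}{\textsf{MAPLA}}
\newcommand{\SC}{\ensuremath{(\mathsf{SC})}}
\newcommand{\SCpp}{\ensuremath{(\mathsf{SC}_{++})}}

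\title{\bf A short proof of the mixing time guarantees for the\\
Metropolis-adjusted Preconditioned Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give one short proof of the three mixing time guarantees of Srinivasan, Wibisono and Wilson for the Metropolis-adjusted Preconditioned Langevin Algorithm. The proof uses neither conductance nor isoperimetry. A step of the algorithm is close in total variation to a Gaussian step without drift. Taking a \emph{trimmed mean} under this Gaussian turns any bounded test function into a smooth one, and a Poincar\'e inequality applied to the result shows that the algorithm contracts variance. The argument also permits larger step sizes, and makes the assumed bound on the gradient of the potential optional.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributions in Bayesian statistics and privacy are supported on a convex set $\K\subset\R^d$, where they have a log-concave density $\pi\propto e^{-f}$. To sample from such a distribution $\Pi$, it helps to describe the shape of $\K$ by a position-dependent metric $\G$. \citet{SWW}, henceforth SWW, proposed the Metropolis-adjusted Preconditioned Langevin Algorithm (\MAPLA{}) for this purpose. It takes a natural gradient step of size $h$, adds Gaussian noise with covariance $2h\G^{-1}$, and accepts or rejects the outcome.

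SWW bound the mixing time of \MAPLA{} in three settings: self-concordant metrics, metrics with stronger self-concordance properties, and linear potentials. We derive all three bounds from a single theorem, whose proof rests on the following observation. Let $g$ be a test function, and let $Tg(x)$ and $s(x)$ be its mean and standard deviation after one step from $x$. Let $u(x)$ be a trimmed mean of $g$ under $\cN(x,2h\G(x)^{-1})$. Trimming discards the tails, so a small error in total variation, caused for instance by the drift or by rejections, has little effect on $u$. Chebyshev's inequality then gives
\[
|u(x)-Tg(x)|\le 2s(x),\qquad \|\nabla u(x)\|_{\G(x)^{-1}}\le \frac{8s(x)}{\sqrt h}.
\]
A Poincar\'e inequality for $u$ now bounds $\Var_\Pi(Tg)$ by a multiple of $\E_\Pi[s^2]=\Var_\Pi(g)-\Var_\Pi(Tg)$, and so the variance decays geometrically. Table~\ref{tab:steps} compares the step sizes that the two proofs allow.

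\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Conditions & $1/h$ in SWW & $1/h$ in Theorem~\ref{thm:main}\\
\midrule
\SC & $d^3+d\lambda+\beta^2$ & $d^3+d\lambda+\min\{\beta^2,B(B+\lambda)\}$\\
\SCpp & $d(\alpha+4)+d\lambda+\beta^2+d\beta$ & $d(\alpha+4)+d\lambda+\min\{\beta^2,B(B+\lambda)\}$\\
\SCpp, $\rmD^2\G\succeq0$, $f$ linear & $d^2\log^2(M/\delta)$ & $B^2$\\
\bottomrule
\end{tabular}
\caption{Admissible inverse step sizes up to constants, where $B=d+\log(M/\delta)$. The conditions and parameters are defined in Section~\ref{sec:prelims}.}
\label{tab:steps}
\end{table}

\paragraph{Organisation} Section~\ref{sec:related} describes earlier proofs and the ideas that we borrow. Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:proofs} proves them.

\section{Background and related work}\label{sec:related}

The analysis of SWW follows the conductance method of \citet{LS}. It shows that the one-step distributions from nearby points overlap, and combines this with two isoperimetric inequalities. The first is the cross-ratio inequality \citep{LV,LLV}. The second concerns the geodesic distance of $\G$, and SWW prove it by extending an argument of \citet{GLLST}. Linear potentials receive a separate treatment through $s$-conductance and two lemmas of \citet{KLSV}. We know of no other proof for \MAPLA{}. The conductance method also underlies the analysis of the closely related Dikin walk by \citet{KV24}, its simplification by \citet{JC}, and the recent bounds of \citet{CK}.

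Other works pass from a Poincar\'e inequality to a spectral gap directly; \citet{KV26} do so for Hit-and-Run by duality. The closest work to ours is that of \citet{AP}. They smooth the test function with a Markov kernel, bound the gradient of the result by the Fisher information of that kernel, and apply the Poincar\'e inequality. Our Lemma~\ref{lem:contraction} follows the same plan. Their smoother is linear, and its quadratic form must be dominated by the Dirichlet form of the chain. The assumptions of SWW control the acceptance ratio only outside an event of small constant probability, which depends on the starting point in an unspecified way, so such a smoother is not readily available. What we add is the trimming, which replaces domination by closeness in total variation. The stability of trimmed means under such perturbations is a classical idea in robust statistics \citep{Huber}.

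The remaining ingredients adapt known arguments. The expansions of the acceptance ratio in Lemma~\ref{lem:step} come from SWW and \citet{KV24}, but we evaluate them under the driftless Gaussian. Lemma~\ref{lem:poincare} combines the inequality of \citet{BL} with the Poincar\'e form of the cross-ratio inequality. We prove the latter by the extremal approach to localisation of \citet{FG}. The tail estimate in Lemma~\ref{lem:level} is standard \citep[cf.][]{LV}, and a high-probability gradient bound for linear potentials is due to \citet{KLSV}. Carrying an additive error through a variance contraction is the device behind weak Poincar\'e inequalities \citep{RW}.

\section{The Metropolis-adjusted Preconditioned Langevin Algorithm}\label{sec:algo}

\paragraph{Notation} The set $\K$ is closed and convex, with non-empty interior $\Omega$. The potential $f$ and the positive definite matrix $\G$ are twice differentiable on $\Omega$. We write $\|v\|_x^2=v^\top\G(x)v$ and $\|v\|_{x,*}^2=v^\top\G(x)^{-1}v$, and $\|\nabla u\|_*$ for the function $x\mapsto\|\nabla u(x)\|_{x,*}$. A convex body is a compact convex set with non-empty interior, and $\Pi_S$ is $\Pi$ conditioned on $S$.

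\medskip
Fix a step size $h>0$. For $x\in\Omega$, let $p_x$ and $q_x$ be the densities of
\[
\mathcal P_x=\cN\big(x-h\G(x)^{-1}\nabla f(x),\,2h\G(x)^{-1}\big)
\qquad\text{and}\qquad
\cQ_x=\cN\big(x,\,2h\G(x)^{-1}\big).
\]
From $x$, \MAPLA{} draws $z\sim\mathcal P_x$. If $z\in\Omega$, it moves to $z$ with probability $\min\{1,\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)}\}$, and in all other cases it stays at $x$. Its one-step distribution $\cT_x$ thus consists of an atom at $x$ and the density
\begin{equation}\label{eq:kernel}
t_x(z)=\min\big\{p_x(z),\ e^{f(x)-f(z)}p_z(x)\big\},\qquad z\in\Omega.
\end{equation}
Since $\pi(x)t_x(z)$ is symmetric in $x$ and $z$, the distribution $\Pi$ is stationary. We set $Tg(x)=\int g\dd\cT_x$.

\section{Mixing time guarantees for \MAPLA{}}\label{sec:results}

\subsection{Preliminaries}\label{sec:prelims}

\subsubsection{Classes of metrics}

Throughout, $\G$ is \emph{$\nu$-symmetric} for some $\nu\ge1$: for every $x\in\Omega$,
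\[
\|v\|_x<1\ \Longrightarrow\ x\pm v\in\K\ \Longrightarrow\ \|v\|_x\le\sqrt\nu .
\]
Let $H_x[v]=\G(x)^{-1/2}\,\rmD\G(x)[v]\,\G(x)^{-1/2}$, and fix $\varepsilon=1/96$. We assume that one of the following two conditions holds for all $x\in\Omega$ and $v\in\R^d$, and define $D$ accordingly.

\begin{description}
\item[\SC] \emph{Self-concordance:} $\|H_x[v]\|_{\mathrm{op}}\le2\|v\|_x$. In this case $D=d^3$.

\item[\SCpp] \emph{Strong, lower trace and average self-concordance:} for some $\alpha\ge0$ and $r_0>0$,
\begin{gather}
\|H_x[v]\|_{\mathrm F}\le2\|v\|_x,\qquad
\tr\big(\G(x)^{-1}\rmD^2\G(x)[v,v]\big)\ge-\alpha\|v\|_x^2,\notag\\
\cQ_x\big\{z\in\Omega:\ \|z-x\|_z^2-\|z-x\|_x^2>4h\varepsilon\big\}\le\varepsilon
\qquad\text{whenever } h\le r_0^2/(2d).\label{eq:asc}
\end{gather}
In this case $D=d(\alpha+4)$.
\end{description}

Clearly \SCpp{} implies \SC. Both are the conditions of SWW in the form that their proofs use. They present \SC{} and the inequality $|v^\top\rmD\G(x)[v]v|\le2\|v\|_x^3$ as equivalent definitions. The two agree for Hessian metrics, and for general metrics their argument relies on \SC. They also use average self-concordance only at $\varepsilon=1/96$, and absorb $r_0^2$ into their step size constant (see the proof of their Lemma~6.4). We keep $r_0$ visible.

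We need one standard consequence of these conditions. If $r=\|w\|_x<1$, then $x+w\in\Omega$ by symmetry, and
\begin{equation}\label{eq:compare}
(1-r)\|v\|_x\le\|v\|_{x+w}\le(1-r)^{-1}\|v\|_x\qquad\text{for all }v.
\end{equation}
Indeed, \SC{} gives $|\frac{\mathrm d}{\mathrm dt}\log\|v\|_{x+tw}|\le\|w\|_{x+tw}$. The case $v=w$ yields $\|w\|_{x+tw}\le r/(1-tr)$, and integrating over $t\in[0,1]$ proves \eqref{eq:compare}.

\subsubsection{Function classes}

For some $0\le\mu\le\lambda<\infty$ and $\beta\in[0,\infty]$, we assume that
\begin{equation}\label{eq:potential}
\mu\,\G\preceq\nabla^2f\preceq\lambda\,\G
\qquad\text{and}\qquad
\|\nabla f\|_*\le\beta\qquad\text{on }\Omega.
\end{equation}
The choice $\beta=\infty$ imposes no gradient bound, and $1/0$ is read as $\infty$. Taylor's theorem and \eqref{eq:compare} give
\begin{equation}\label{eq:taylor}
f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+2\lambda\|w\|_x^2\qquad\text{when }\|w\|_x\le\tfrac12.
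\end{equation}

\subsubsection{Warm starts and mixing time}

Call $\Pi_0$ \emph{$M$-warm} if $\E_\Pi[(\mathrm d\Pi_0/\mathrm d\Pi)^2]\le M$. This includes both the $(L_1,M)$-warm and the $(L_\infty,M)$-warm distributions of SWW. Let $\tmix(\delta,M)$ be the least $k$ such that, from every $M$-warm start, the law of the $k$-th iterate of \MAPLA{} is within $\delta$ of $\Pi$ in total variation.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Let $\G$ be $\nu$-symmetric and satisfy \SC{} or \SCpp, and let $f$ satisfy \eqref{eq:potential}. Let $\delta\in(0,1/2)$, $M\ge1$ and $B=d+\log(M/\delta)$. Suppose that
\[
0<h\le\frac{c}{D+d\lambda+\min\{\beta^2,\,B(B+\lambda)\}},
\]
and in case \SCpp{} also that $h\le r_0^2/(2d)$. Then
\[
\tmix(\delta,M)\le70\Big(1+\frac\kappa h\Big)\log\frac{M}{\delta^2},
\qquad\text{where }\ \kappa=\min\Big\{\frac1\mu,\,16\nu\Big\}.
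\]
\end{theorem}

\begin{corollary}[SWW, Theorems 4.1--4.3]\label{cor:sww}
Let $\G$ be $\nu$-symmetric, $\delta\in(0,1/2)$ and $M\ge1$. The following hold for universal constants $c_1,c_2>0$, with $c_1$ multiplied by $\min\{1,r_0^2\}$ in case \SCpp.
\begin{enumerate}[(a),leftmargin=*]
\item Let $\G$ satisfy \SC{} or \SCpp, and let $f$ satisfy \eqref{eq:potential}. If $0<h\le c_1\min\{\frac1D,\frac1{d\lambda},\frac1{\beta^2}\}$, then
\[
\tmix(\delta,M)\le\frac{c_2}{h}\max\Big\{1,\min\Big\{\frac1{\widetilde\mu^2},\nu\Big\}\Big\}\log\frac{M^{1/3}}{\delta},
\qquad\widetilde\mu=\frac{\mu}{8+4\sqrt\mu}.
\]
\item Let $f$ be linear, and let $\G$ be strongly and average self-concordant with $\rmD^2\G(x)[v,v]\succeq0$ for all $x,v$. If $0<h\le c_1/(d^2\log^2(M/\delta))$, then $\tmix(\delta,M)\le c_2\,\nu\,h^{-1}\log(M/\delta)$.
\end{enumerate}
\end{corollary}

\subsubsection{Discussion of the results}

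Part (a) contains Theorems 4.1 and 4.2 of SWW, whose step size bounds are minima over these three terms and several others. Part (b) is their Theorem 4.3. One of the omitted terms, $1/(d\beta)$, is a real restriction. For a Dirichlet distribution with equal positive exponents of constant size, it limits their step size to order $d^{-3/2}$. Theorem~\ref{thm:main} allows order $d^{-1}$, which is the scaling that their experiments suggest. The case $\beta=\infty$ addresses their question of removing the gradient bound.

The proof dispenses with the Lov\'asz--Simonovits mixing bounds, the passage from overlap to conductance, both isoperimetric inequalities and geodesic distances. It also needs no transfer of average self-concordance to the drifted proposal, no Gaussian tail bounds, and no separate argument for linear potentials. It applies to the algorithm as defined, without making it lazy. We quote only the following two classical facts.

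\begin{description}
\item[F1] \citep{BL}; see \citet{BoL} for convex domains. Let $\rho\propto e^{-\Phi}$ be a probability measure on an open convex set, on which $\Phi$ is $C^2$ and $\nabla^2\Phi\succ0$. Then $\Var_\rho(u)\le\E_\rho[\nabla u^\top(\nabla^2\Phi)^{-1}\nabla u]$ for every bounded $C^1$ function $u$.
\item[F2] \citep{Bo74,Bo75}. Call a probability measure on $\R^d$ log-concave if it is a point mass or has a log-concave density on some affine subspace. This class is closed under weak convergence.
\end{description}

\section{Proofs}\label{sec:proofs}

We state four lemmas, deduce the results from them, and then prove the lemmas. The assumptions of Section~\ref{sec:prelims} hold throughout, and in case \SCpp{} the lemmas assume $h\le r_0^2/(2d)$.

\subsection{A pathway through variance contraction}\label{sec:key}

The first lemma concerns only the target and the metric.

\begin{lemma}\label{lem:poincare}
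For every convex body $S\subset\Omega$ and every $u\in C^1(\Omega)$, we have $\Var_{\Pi_S}(u)\le\kappa\,\E_{\Pi_S}\|\nabla u\|_*^2$.
\end{lemma}

The second lemma transfers this inequality to the chain, provided that its steps are nearly Gaussian.

\begin{lemma}\label{lem:contraction}
Let $h\le1/(4d)$, and let $S\subset\Omega$ be a convex body such that $\TV(\cT_x,\cQ_x)\le1/12$ for all $x\in S$. Set $A=(2+8\sqrt{\kappa/h})^2$. Then every measurable $g:\Omega\to[0,1]$ satisfies
\[
\Var_\Pi(Tg)\le A\big(\Var_\Pi(g)-\Var_\Pi(Tg)\big)+\Pi(\Omega\setminus S).
\]
\end{lemma}

The last two lemmas verify this hypothesis on a sublevel set of $f$.

\begin{lemma}\label{lem:step}
Let $x\in\Omega$, and suppose that $\|\nabla f\|_*\le b$ on $\{f\le f(x)+1\}$. If $h(D+d\lambda+b^2)\le c_0:=(\varepsilon^2/21)^2$, then $\TV(\cT_x,\cQ_x)\le1/12$.
\end{lemma}

\begin{lemma}\label{lem:level}
The infimum $f_\star$ of $f$ is finite. For every $B>0$, we have $\Pi(f>f_\star+4B)\le2^de^{-2B}$, and $\|\nabla f\|_*\le11\sqrt{B(B+\lambda)}$ on $\{f\le f_\star+5B\}$.
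\end{lemma}

\subsection{Complete proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sww}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c_0/121$ and let $\zeta=\delta^2/(2M)$. By Lemma~\ref{lem:level}, the convex set $\{f\le f_\star+4B\}$ has mass greater than $1-\zeta$. It therefore contains a compact set of mass at least $1-\zeta$, and also the convex hull $S$ of that compact set. Since $B\ge1$, Lemma~\ref{lem:step} applies at every $x\in S$ with $b=\min\{\beta,11\sqrt{B(B+\lambda)}\}$. As $h\le c/D\le1/(4d)$, Lemma~\ref{lem:contraction} applies to $S$.

Fix a measurable $E\subseteq\Omega$ and set $a_k=\Var_\Pi(T^k\mathbf 1_E)$. Lemma~\ref{lem:contraction} gives $a_{k+1}\le A(a_k-a_{k+1})+\zeta$, that is,
\[
a_{k+1}-\zeta\le\frac{A}{1+A}\,(a_k-\zeta).
\]
Since $a_0\le1/4$, we get $a_k\le\zeta+\frac14e^{-k/(1+A)}\le\delta^2/M$ whenever $k\ge(1+A)\log(M/\delta^2)$. For such $k$, let $\Pi_k$ be the law of the $k$-th iterate from an $M$-warm $\Pi_0$. By Cauchy--Schwarz,
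\[
|\Pi_k(E)-\Pi(E)|=\Big|\E_\Pi\Big[\frac{\mathrm d\Pi_0}{\mathrm d\Pi}\big(T^k\mathbf 1_E-\Pi(E)\big)\Big]\Big|\le\sqrt{Ma_k}\le\delta.
\]
Finally, $A\le68(1+\kappa/h)$ and $\log(M/\delta^2)\ge1$, so rounding $k$ up gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sww}]
In (a), the step size is admissible in Theorem~\ref{thm:main} for small $c_1$. The bound follows from $h\le1$, $1/\mu\le1/\widetilde\mu^2$ and $\log(M/\delta^2)\le3\log(M^{1/3}/\delta)$. In (b), condition \SCpp{} holds with $\alpha=0$, and we take $\mu=\lambda=0$ and $\beta=\infty$. As $\log(M/\delta)\ge\log2$, we have $B\le3d\log(M/\delta)$, so $D+B^2\le5B^2\le45d^2\log^2(M/\delta)$. Hence Theorem~\ref{thm:main} applies for small $c_1$, with $\kappa=16\nu$.
\end{proof}

\subsection{Proving the lemmas in Section~\ref{sec:key}}

\subsubsection{Proof of Lemma~\ref{lem:poincare}}

\begin{proof}
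The constant $1/\mu$ is \textbf{F1} on the interior of $S$.\footnote{If $\nabla^2f$ is not continuous, convolve $f$ and $\G$ near $S$ with the same mollifier. This preserves $\nabla^2f\succeq\mu\G$, because $\nabla f$ is locally Lipschitz by \eqref{eq:potential}. The mollified $f$ and $\G$ converge uniformly on $S$, so the inequality passes to the limit.}
For the constant $16\nu$, assume that $\E_{\Pi_S}[u]=0$ and put $F=u^2-16\nu\|\nabla u\|_*^2$. Let $\mathcal M$ be the set of log-concave probability measures on $S$ under which $u$ has mean zero. It contains $\Pi_S$ and is weakly compact by \textbf{F2}. Among the maximisers of $\E_\rho[F]$ over $\mathcal M$, choose $\rho$ for which the trace of the covariance matrix is least. We must show that $\E_\rho[F]\le0$.

Suppose that the support of $\rho$ has dimension at least two. Within its affine hull, rotate a half-space about a relative interior point of the support. The $\rho$-integral of $u$ over the half-space varies continuously and is negated by a half turn, so it vanishes in some position. This writes $\rho$ as a proper mixture of two members of $\mathcal M$, and both must be maximisers. Their means differ, so one of them has a smaller covariance trace than $\rho$, a contradiction.

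If $\rho$ is a point mass, then $u$ vanishes at that point and $\E_\rho[F]\le0$. Otherwise $\rho$ is the law of $x_t=x_0+tv\in S$, where $t$ has a positive log-concave density $\omega$ on $(0,1)$. Let $W$ be its distribution function and let $\theta(t)=\min\{t,1-t\}$. We claim that
\begin{equation}\label{eq:needle}
\min\{W(t),1-W(t)\}\le2\theta(t)\,\omega(t).
\end{equation}
By reflection, assume that $t\le1/2$. If $\omega\le2\omega(t)$ on $(0,t)$, then $W(t)\le2t\omega(t)$. If not, log-concavity gives $\omega(t+y)\le2^{-y/t}\omega(t)$ for $y>0$, and so $1-W(t)\le t\omega(t)/\log2$. This proves \eqref{eq:needle}.

Let $m$ be the median of $\omega$ and let $\varphi(t)=u(x_t)-u(x_m)$. Since $x_t\pm\theta(t)v\in\K$, symmetry of the metric gives $\theta(t)|\varphi'(t)|\le\sqrt\nu\,\|\nabla u(x_t)\|_{x_t,*}$. Integrating by parts on each side of $m$, and then using \eqref{eq:needle} and Cauchy--Schwarz, we find
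\[
\int_0^1\varphi^2\omega\le2\int_0^1|\varphi\varphi'|\min\{W,1-W\}
\le4\Big(\int_0^1\varphi^2\omega\Big)^{1/2}\big(\nu\,\E_\rho\|\nabla u\|_*^2\big)^{1/2}.
\]
Hence $\E_\rho[u^2]=\Var_\rho(u)\le\int_0^1\varphi^2\omega\le16\nu\,\E_\rho\|\nabla u\|_*^2$, as required.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:contraction}}

\begin{proof}
\emph{Gaussian probabilities vary slowly.} The map $x\mapsto q_x$ is $C^1$ from $\Omega$ to $L^1(\R^d)$, because $\G$ is $C^1$ and positive definite. At $z=x+\sqrt{2h}\,\G(x)^{-1/2}\gamma$, the derivative of $\log q_x(z)$ with respect to $x$ in the direction $v$ equals
\[
\frac{\langle\G(x)^{1/2}v,\gamma\rangle}{\sqrt{2h}}-\frac12\big(\gamma^\top H_x[v]\gamma-\tr H_x[v]\big).
\]
For a standard Gaussian $\gamma$, this has mean zero and variance
\[
\frac{\|v\|_x^2}{2h}+\frac12\|H_x[v]\|_{\mathrm F}^2\le\Big(\frac1{2h}+2d\Big)\|v\|_x^2\le\frac{\|v\|_x^2}{h}.
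\]
Its covariance with $\mathbf 1_E(z)$ is the derivative of $\cQ_x(E)$ in the direction $v$. An indicator has variance at most $1/4$, so
\begin{equation}\label{eq:fisher}
\|\nabla_x\cQ_x(E)\|_{x,*}\le\frac1{2\sqrt h}\qquad\text{for every measurable }E.
\end{equation}

\emph{The trimmed mean.} Extend $g$ by zero outside $\Omega$. Fix a $C^1$ function $\psi$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$, with $0\le\psi'\le4$. Define
\[
u(x)=\int_0^1\psi\big(\cQ_x(g>t)\big)\dd t,\qquad s(x)=\sqrt{\Var_{\cT_x}(g)}.
\]
By \eqref{eq:fisher} we may differentiate under the integral, and $u\in C^1(\Omega)$. Let $x\in S$. Chebyshev's inequality under $\cT_x$, together with $\frac14+\frac1{12}=\frac13$, shows that
\[
\cQ_x(g>t)\le\tfrac13\quad\text{if }t>Tg(x)+2s(x),\qquad
\cQ_x(g>t)\ge\tfrac23\quad\text{if }t<Tg(x)-2s(x).
\]
Thus, outside the window $|t-Tg(x)|\le2s(x)$, the integrand of $u(x)$ equals $\mathbf 1\{t<Tg(x)\}$ and $\psi'(\cQ_x(g>t))=0$. Inside the window, the integrand lies in $[0,1]$, and its gradient has dual norm at most $2/\sqrt h$ by \eqref{eq:fisher}. Therefore
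\begin{equation}\label{eq:trim}
|u-Tg|\le2s\qquad\text{and}\qquad\|\nabla u\|_*\le\frac{8s}{\sqrt h}\qquad\text{on }S.
\end{equation}

\emph{Contraction.} The triangle inequality, Lemma~\ref{lem:poincare} and \eqref{eq:trim} give
\[
\Var_{\Pi_S}(Tg)^{1/2}\le\|Tg-u\|_{L^2(\Pi_S)}+\Var_{\Pi_S}(u)^{1/2}\le\big(2+8\sqrt{\kappa/h}\big)\|s\|_{L^2(\Pi_S)}.
\]
Since $Tg$ takes values in $[0,1]$, it follows that
\[
\Var_\Pi(Tg)\le\E_\Pi\big[(Tg-\E_{\Pi_S}[Tg])^2\big]\le\Pi(S)\Var_{\Pi_S}(Tg)+\Pi(\Omega\setminus S)\le A\,\E_\Pi[s^2]+\Pi(\Omega\setminus S).
\]
By stationarity, $\E_\Pi[s^2]=\E_\Pi[T(g^2)-(Tg)^2]=\Var_\Pi(g)-\Var_\Pi(Tg)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Draw $z=x+w$ from $\cQ_x$. Put $r=\|w\|_x$, $\ell=\frac12\log\det\G$, and
\[
U=|\langle\nabla f(x),w\rangle|+2\lambda r^2+hb^2,\qquad
V=\begin{cases}2dr+2r^3/h&\text{in case }\SC,\\
|\langle\nabla\ell(x),w\rangle|+(\alpha+4)r^2&\text{in case }\SCpp.\end{cases}
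\]
Call $z$ \emph{good} if $r+U+V\le\varepsilon$ and, in case \SCpp, $z$ lies outside the set in \eqref{eq:asc}. A good $z$ has $r\le1/2$ and so lies in $\Omega$. We show that $t_x(z)\ge e^{-2\varepsilon}q_x(z)$ for good $z$, and that most $z$ are good.

\emph{The potential.} Let $z$ be good. By \eqref{eq:taylor}, $f(z)\le f(x)+U\le f(x)+1$, so $\|\nabla f(z)\|_{z,*}\le b$. Expanding the Gaussian densities gives
\begin{align*}
\log\frac{p_x(z)}{q_x(z)}&=-\frac12\langle\nabla f(x),w\rangle-\frac h4\|\nabla f(x)\|_{x,*}^2\ge-U,\\
\log\frac{e^{f(x)-f(z)}p_z(x)}{q_z(x)}&=f(x)-f(z)+\frac12\langle\nabla f(z),w\rangle-\frac h4\|\nabla f(z)\|_{z,*}^2\ge-U.
\end{align*}
The second inequality uses \eqref{eq:taylor} and $\langle\nabla f(z),w\rangle\ge\langle\nabla f(x),w\rangle$, which holds by convexity.

\emph{The metric.} For good $z$, we claim that
\begin{equation}\label{eq:reverse}
\log\frac{q_z(x)}{q_x(z)}=\ell(z)-\ell(x)-\frac{\|w\|_z^2-r^2}{4h}\ge-V-\varepsilon.
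\end{equation}
In case \SC, this follows from \eqref{eq:compare}, which gives
\[
\ell(z)-\ell(x)\ge d\log(1-r)\ge-2dr,\qquad \|w\|_z^2-r^2\le r^2\big((1-r)^{-2}-1\big)\le6r^3.
\]
In case \SCpp, the fraction $(\|w\|_z^2-r^2)/(4h)$ is at most $\varepsilon$ because $z$ is good. Moreover, every $y$ between $x$ and $z$ satisfies $\|w\|_y\le2r$, and hence
\[
\rmD^2\ell(y)[w,w]=\tfrac12\tr\big(\G(y)^{-1}\rmD^2\G(y)[w,w]\big)-\tfrac12\|H_y[w]\|_{\mathrm F}^2\ge-2(\alpha+4)r^2.
\]
Taylor's theorem gives $\ell(z)-\ell(x)\ge-V$, which proves \eqref{eq:reverse}. Substituting these bounds into \eqref{eq:kernel} yields $t_x(z)\ge e^{-U-V-\varepsilon}q_x(z)\ge e^{-2\varepsilon}q_x(z)$.

\emph{Most points are good.} Let $\eta=h(D+d\lambda+b^2)\le c_0\le1$. The Gaussian vector $w$ satisfies
\[
\E[r^2]=2hd,\qquad\E[r^3]\le\big(\E[r^2]\,\E[r^4]\big)^{1/2}\le5(hd)^{3/2},\qquad\E|\langle v,w\rangle|\le\sqrt{2h}\,\|v\|_{x,*}.
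\]
Thus $\E[r]\le2\sqrt\eta$ and $\E[U]\le6\sqrt\eta$. In case \SC, $\E[V]\le13\sqrt{hd^3}\le13\sqrt\eta$. In case \SCpp, we have $|\rmD\ell(x)[v]|=\frac12|\tr H_x[v]|\le\sqrt d\,\|v\|_x$, so $\E[V]\le\sqrt{2hd}+2hD\le4\sqrt\eta$. In both cases $\E[r+U+V]\le21\sqrt\eta\le\varepsilon^2$. By Markov's inequality and \eqref{eq:asc}, $z$ is good with probability at least $1-2\varepsilon$. Consequently,
\[
\TV(\cT_x,\cQ_x)\le1-\int_\Omega\min\{t_x,q_x\}\le1-(1-2\varepsilon)e^{-2\varepsilon}\le4\varepsilon\le\frac1{12}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:level}}

\begin{proof}
For $y\in\Omega$, convexity and a change of variables give
\[
\int_\Omega e^{-(f(x)+f(y))/2}\dd x\le\int_\Omega e^{-f((x+y)/2)}\dd x\le2^d\int_\Omega e^{-f(x)}\dd x.
\]
In other words, $\E_\Pi[e^{(f-f(y))/2}]\le2^d$ for all $y$. Hence $f_\star>-\infty$ and $\E_\Pi[e^{(f-f_\star)/2}]\le2^d$, and Markov's inequality gives the tail bound.

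Now let $f(y)\le f_\star+5B$ and $r=\frac12\sqrt{B/(B+\lambda)}$. Choose $w$ with $\|w\|_y=r$ and $\langle\nabla f(y),w\rangle=-r\|\nabla f(y)\|_{y,*}$. Since $f(y+w)\ge f_\star$, inequality \eqref{eq:taylor} gives
\[
\|\nabla f(y)\|_{y,*}\le\frac{5B}{r}+2\lambda r\le11\sqrt{B(B+\lambda)}.\qedhere
\]
\end{proof}

\section{Conclusion}

The mixing time guarantees for \MAPLA{} follow from a Poincar\'e inequality and one estimate in total variation, joined by a trimmed mean. Lemma~\ref{lem:contraction} uses nothing about the chain beyond stationarity and that estimate, so it applies to any sampler whose steps are close to $\cQ_x$. For the same reason, our argument treats the drift as a perturbation and cannot show that it helps. It would be interesting to find conditions under which \MAPLA{} provably mixes faster than the Dikin walk.

\begin{thebibliography}{99}\small

\bibitem[Andrieu and Power(2026)]{AP}
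C.~Andrieu and S.~Power. A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881, 2026.

\bibitem[Bobkov and Ledoux(2000)]{BoL}
S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

\bibitem[Borell(1974)]{Bo74}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem[Borell(1975)]{Bo75}
C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Chen and Kook(2026)]{CK}
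Y.~Chen and Y.~Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.

\bibitem[Fradelizi and Gu\'edon(2004)]{FG}
M.~Fradelizi and O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.}, 31:327--335, 2004.

\bibitem[Gopi et~al.(2023)]{GLLST}
S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen and K.~Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In \emph{COLT}, 2023. arXiv:2302.06085.

\bibitem[Huber(1981)]{Huber}
P.~J. Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem[Jiang and Chen(2024)]{JC}
M.~Jiang and Y.~Chen. Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. arXiv:2412.11303, 2024.

\bibitem[Kook et~al.(2023)]{KLSV}
Y.~Kook, Y.~T. Lee, R.~Shen and S.~S. Vempala. Condition-number-independent convergence rate of Riemannian Hamiltonian Monte Carlo with numerical integrators. In \emph{COLT}, 2023.

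\bibitem[Kook and Vempala(2024)]{KV24}
Y.~Kook and S.~S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In \emph{COLT}, pages 3137--3240, 2024.

\bibitem[Kook and Vempala(2026)]{KV26}
Y.~Kook and S.~S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

\bibitem[Laddha et~al.(2020)]{LLV}
A.~Laddha, Y.~T. Lee and S.~S. Vempala. Strong self-concordance and sampling. In \emph{STOC}, 2020.

\bibitem[Lov\'asz and Simonovits(1993)]{LS}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem[R\"ockner and Wang(2001)]{RW}
M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185:564--603, 2001.

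\bibitem[Srinivasan et~al.(2024)]{SWW}
V.~Srinivasan, A.~Wibisono and A.~Wilson. High-accuracy sampling from constrained spaces with the Metropolis-adjusted Preconditioned Langevin Algorithm. arXiv:2412.18701, 2024.

\end{thebibliography}

\end{document}
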